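# Exact Community Recovery under Distributed Side Information: Optimality of Three Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study community recovery in Bernoulli and Gaussian block models when the pairwise observations and the node attributes belong to different parties, one of whom must output the labels. For any fixed numbers of parties and communities, and for general attribute channels, we determine the optimal misclassification exponent as a function of the communication budget and the number of rounds. This yields the sharp threshold for exact recovery under a budget. Three rounds are always optimal, and each of them can save a polynomial factor. In one two-community example, exact recovery costs $n^{0.96+o(1)}$, $n^{0.84+o(1)}$ and $n^{2/3+o(1)}$ bits with one, two and three rounds. The protocols run in polynomial time, and beyond the threshold every protocol fails with probability tending to one.

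## 1 Introduction

Suppose that $n$ vertices carry hidden community labels $\sigma^*$. A matrix $A$ records a noisy observation for every pair of vertices, and each vertex also has attributes that depend on its label. Even when neither source determines $\sigma^*$, the two together may do so. The threshold for this has been studied by Saad and Nosratinia (2018), Dreveton et al. (2023) and Asadi et al. (2026).

Gaudio and Joshi (2024) gave a particularly simple estimator for two communities. It computes a score for each vertex from the leading eigenvectors of $A$, adds the log-likelihood ratio of the vertex's attributes, and takes the sign. The two sources meet only in the final addition, so they need not be stored in the same place. A platform could hold the network while other organizations hold the attributes.

Run in this way, the estimator transmits a number for every vertex. That looks wasteful, since each party may already know all but $n^{1-\Omega(1)}$ of the labels. Exchanging corrections to the guessed labels is not enough in general, because the threshold depends on how confident each party is. This motivates our first goal.

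> *Objective 1: To find how many bits the holders of the graph and of the side information must exchange.*

A party cannot tell from its own data where its evidence is needed. The others can tell it, at the cost of more rounds.

> *Objective 2: To find what each additional round is worth.*

### 1.1 Our Contribution

**The trade-off between bits and errors.** We give explicit exponents $E_1(\lambda)\le E_2(\lambda)\le E_3(\lambda)$. With about $n^{1-\lambda}$ bits and $t$ rounds, the optimal number of errors is about $n^{1-E_t(\lambda)}$, and the exact recovery threshold is $E_t(\lambda)=1$ (Theorems 1 and 2). The thresholds cited above assume that all data are in one place. To our knowledge, no sublinear protocol or communication lower bound has been published for this problem.

**Three rounds.** No amount of interaction improves on $E_3$, even if every message is broadcast. Two rounds suffice for two parties, but three parties can need three rounds (Proposition 3.2).

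**Chains of communities.** The centralized threshold is decided by one pair of communities at a time. Under a budget this is no longer true. A party that confuses $a$ with $b$, and $b$ with $c$, cannot cheaply volunteer the distinction between $a$ and $c$, however well it knows that distinction (Proposition 3.3).

**Organization.** Section 2 sets up the problem and Section 3 states the results. Section 4 reduces each party's evidence about a vertex to a constant-size summary. Section 5 builds the protocols from these summaries, and Section 6 lists open questions. The appendices contain further related work and all proofs.

## 2 Preliminaries

### 2.1 Models

Fix $K\ge2$, a positive probability vector $(\rho_a)_{a\in[K]}$, and a symmetric $K\times K$ matrix $Q$ with distinct rows. The labels $\sigma^*_1,\dots,\sigma^*_n$ are i.i.d. with law $\rho$.

**Definition 2.1 (Block models).** Given $\sigma^*$, the matrix $A$ is symmetric, with zero diagonal and independent entries above the diagonal. If $\sigma_i^*=a$ and $\sigma^*_l=b$, then

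- in the *Bernoulli model*, $A_{il}\sim\mathrm{Bern}(Q_{ab}\log n/n)$, where all $Q_{ab}>0$;
- in the *Gaussian model*, $A_{il}\sim N(Q_{ab}\sqrt{\log n/n},\,1)$.

For $K=2$, the Bernoulli model is the SBM of Gaudio and Joshi, and the Gaussian model with $Q=vv^\top$ is their Rank One Spike model (ROS).

**Definition 2.2 (Distributed side information).** There are parties $0,1,\dots,p$, with $p\geq1$ fixed. Party $0$ is the *server* and the others are *clients*. One party, which may be the server, is the *graph holder* and observes $A$. Every other party $j$ is an *attribute holder* and observes $y^j_i\sim\mathcal S^j_{\sigma_i^*}$ for each $i\in[n]$. Given $\sigma^*$, the matrix $A$ and all the $y_i^j$ are independent. The laws $\mathcal S^j_a$ may depend on $n$. All laws are known to everyone.

### 2.2 Protocols and Exact Recovery

In a *$t$-round protocol*, rounds alternate between two kinds. In one, the server sends messages to the clients. In the other, the clients simultaneously send messages to the server. The last round is of the second kind. In an *unrestricted protocol*, written $t=\infty$, the parties write on a shared blackboard for any number of rounds.

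Public and private randomness are allowed, and messages are prefix-free. The *cost* is the worst-case total number of bits. At the end, the server outputs $\hat\sigma\in[K]^n$.

For $r\in(0,1]$, the output is *$r$-accurate* if $\hat\sigma_i\neq\sigma_i^*$ for fewer than $n^{1-r}$ vertices. A protocol achieves *exact recovery* if its output is $1$-accurate with probability $1-o(1)$.

### 2.3 Rarity Regions and the Centralized Threshold

We describe party $j$ by an upward closed set $\mathcal R_j\subseteq[0,\infty]^K$, its *rarity region*. Informally, $x\in\mathcal R_j$ means that a single kind of evidence about a vertex occurs with probability at least $n^{-x_a}$ under each label $a$.

For the graph holder, $\mathcal R_j$ consists of all $x$ that dominate $(R_a(w))_{a\in[K]}$ coordinatewise for some $w$. In the Bernoulli and Gaussian models respectively,
$$
R_a(w)=\sum_k\rho_k\Big(w_k\log\frac{w_k}{Q_{ak}}-w_k+Q_{ak}\Big)\quad(w\in\mathbb R_+^K),\qquad
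R_a(w)=\frac12\sum_k\rho_k(w_k-Q_{ak})^2\quad(w\in\mathbb R^K).
$$

For an attribute holder whose laws have densities $q_a$, set
$$
\mathcal R_j=\Big\{x:\ \lim_{n\to\infty}\log_n\int\min_{a:\,x_a<\infty}n^{x_a}q_a\ \ge0\Big\}\cup\{(\infty,\dots,\infty)\}.\tag{1}
$$
We assume that these limits exist in $[-\infty,\infty)$. This always holds along a subsequence, since the expression is 1-Lipschitz in the finite coordinates of $x$.

For $\mathcal X\subseteq[0,\infty]^K$, let $\mathsf m(\mathcal X)$ be the infimum over $x\in\mathcal X$ of the *second smallest* coordinate of $x$. Sums of sets are Minkowski sums. Define
$$
I_j=\mathsf m(\mathcal R_j),\qquad J=\mathsf m(\mathcal R_0+\dots+\mathcal R_p).
$$
These are the error exponents of party $j$ alone and of the pooled data. We assume that some attribute holder has $I_j>0$. This is used only to name the communities, which $A$ may determine just up to a permutation.

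For $K=2$, the examples of Gaudio and Joshi have the following regions.

| Source | Region | $I_j$ |
|---|---|---|
| ROS, with $I=\frac18\sum_k\rho_k(Q_{1k}-Q_{2k})^2$ | $\sqrt{x_1}+\sqrt{x_2}\ge2\sqrt I$ | $I$ |
| Gaussian features (GF), identity covariance, means $\sqrt{8\beta\log n}$ apart | $\sqrt{x_1}+\sqrt{x_2}\ge2\sqrt\beta$ | $\beta$ |
| Erasures (BEC) with probability $n^{-\beta}$ | $\min(x_1,x_2)\ge\beta$ or $\max(x_1,x_2)=\infty$ | $\beta$ |
| Flips (BSC) with probability $n^{-\beta}$ | $\max(x_1,x_2)\ge\beta$ | $\beta$ |

## 3 Main Results: The Threshold under a Communication Budget

Fix $\lambda\in(0,1)$. With $n^{1-\lambda}$ bits, a party can list the vertices whose evidence has probability well below $n^{-\lambda}$. The evidence that is too frequent to list under label $c$ is
$$
\mathcal N_j(c)=\{x\in\mathcal R_j:x_c\le\lambda\}.
$$
Link two labels $c,c'$ if $\mathcal N_j(c)\cap\mathcal N_j(c')\ne\emptyset$. Let $[c]_j$ be the connected component of $c$, which we call its *class* for party $j$. The *blurred vector* of this class is
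$$
d_j^{\,c}=\text{the coordinatewise infimum of }\bigcup_{c'\in[c]_j}\mathcal N_j(c').
$$
It describes what is known about a client's evidence when only its class has been conveyed.

For $\lambda<I_0$, define
$$
\begin{aligned}
E_1(\lambda)&=\mathsf m\Big(\mathcal R_0+\sum_{j=1}^p\big(\mathcal R_j\cup\{d_j^{\,1},\dots,d_j^{\,K}\}\big)\Big),\\
E_2(\lambda)&=J\wedge\min_{c}\ \mathsf m\Big(\mathcal N_0(c)+\sum_{j=1}^p\big(\mathcal R_j\cup\{d_j^{\,c}\}\big)\Big),\\
E_3(\lambda)&=J\wedge\min_{c}\ \mathsf m\Big(\mathcal N_0(c)+\sum_{j=1}^p\{d_j^{\,c}\}\Big).
\end{aligned}\tag{2}
$$
For $\lambda\ge I_0$, set all three equal to $I_0$. Set $E_t=E_3$ for $3<t\le\infty$. Then $I_0\le E_1\le E_2\le E_3\le J$, and $E_2=E_3$ when $p=1$.

In both theorems, $t\in\{1,2,\dots,\infty\}$, $\lambda\in(0,1)$, $r\in(0,1]$ and $\varepsilon>0$ are fixed.

**Theorem 1 (Achievability).** *If $r<E_t(\lambda)$, there is a protocol with $\min(t,3)$ rounds and cost at most $n^{1-\lambda+\varepsilon}$ whose output is $r$-accurate with probability $1-o(1)$. It runs in polynomial time, given the attribute likelihoods and a constant-size table depending on the laws.*

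**Theorem 2 (Impossibility).** *If $r>E_t(\lambda)$, the output of every $t$-round protocol of cost at most $n^{1-\lambda-\varepsilon}$ is $r$-accurate with probability $o(1)$.*

For example, take ROS together with any number of holders of Gaussian features. For $\lambda<I_0$, the exponent with unrestricted interaction is
$$
E_\infty(\lambda)=\min\Big\{\sum_{j=0}^pI_j,\ \sum_{j:\,I_j>\lambda}\big(2\sqrt{I_j}-\sqrt\lambda\big)^2\Big\}.\tag{3}
$$

Let $\gamma_t$ be the infimum of those $\gamma$ for which exact recovery is achievable with $t$ rounds and cost $n^\gamma$. We first compute it in the setting of Gaudio and Joshi. Write $g(u)=(2\sqrt u-1)_+^2$.

**Corollary 3.1 (Two parties).** *Let the server hold the attributes and let a single client hold a ROS matrix. Suppose that $I,\beta\in(0,1)$ and $J>1$. Then:*

| Channel | Meaning of $J>1$ | $1-\gamma_1$ | $1-\gamma_2=1-\gamma_\infty$ |
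|---|---|---|---|
| BEC | $I+\beta>1$ | $\min(\beta,I)$ | $\beta$ |
| BSC | $g(I)+\beta>1$ | $\min(\beta,g(I))$ | $\min(\beta,I)$ |
| GF | $I+\beta>1$ | $\min\big(\beta,I,(2\sqrt I-\sqrt{1-g(\beta)})_+^2\big)$ | $\min\big(\beta,\max(I,g(\beta))\big)$ |

The next two results describe behavior that does not occur with two parties and two communities.

**Proposition 3.2 (Each round helps).** *Let $K=2$. The server holds BSC attributes with $\beta=1/3$, one client holds BEC attributes with $\beta=0.64$, and another holds a ROS matrix with $I=0.16$. Then*
$$\gamma_1=0.96,\qquad\gamma_2=0.84,\qquad\gamma_3=\gamma_\infty=2/3.$$

**Proposition 3.3 (A chain of communities).** *Let $K=3$ with uniform $\rho$. A single client holds a Gaussian matrix with $Q=\sqrt{3.6}\,vv^\top$, where $v=(-1,0,1)$. The server sees the true labels, except that $1$ and $3$ are interchanged with probability $n^{-0.9}$ at each vertex. Then $\gamma_\infty=0.7$.*

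In this example the server has only about $n^{0.1}$ wrong labels, all between communities 1 and 3. The client separates that pair with exponent $1.2$, which is above the exact recovery threshold. The cost is nevertheless set by the client's uncertainty about community 2, whose members the server knows exactly.

## 4 Genie-Aided Types

Let $s_n=1$ in the Bernoulli model and $s_n=\sqrt{\log n/n}$ in the Gaussian model. A genie who reveals all labels but the $i$th allows the graph holder to compute the *degree profile*
$$
w(i)_k=\frac{s_n}{\rho_k\log n}\sum_{l:\,\sigma^*_l=k}A_{il}.\tag{4}
$$
The number $R_a(w(i))$ measures how surprising row $i$ is under label $a$. Following Gaudio and Joshi, we approximate the genie's statistics uniformly over the vertices. We then round them, and call the result the *type* of the vertex.

**Lemma 4.1 (Types).** *Fix $\eta>0$. For large $n$, each party $j$ can assign to each vertex $i$ a vector $\ell_j(i)\in\mathcal R_j$, from a finite set independent of $n$, such that the following hold for all $a\in[K]$ and $u\in[0,2]$.*

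1. *For an attribute holder, $\ell_j(i)$ is a function of $y_i^j$, and $\mathbb P(\ell_j(i)_a\ge u\mid\sigma_i^*=a)\le n^{-u+\eta}$.*
2. *The graph holder computes in polynomial time a labeling, and one candidate assignment of types for each of its $K!$ renamings. Call the renaming closest to $\sigma^*$ correct. There is an event $\mathcal G$ of probability $1-o(1)$, determined by $(A,\sigma^*)$, on which the correct renaming has $o(n)$ errors. Its types satisfy $\mathbb P(\mathcal G,\ \ell_j(i)_a\ge u\mid\sigma_i^*=a)\le n^{-u+\eta}$.*

A server that knew all types would output the label minimizing $\sum_j\ell_j(i)_a$. Our protocols use this rule with some types replaced by blurred vectors.

## 5 From the Genie to Protocols

Assume $\lambda<I_0$, so that the server's classes are single labels.

**Tags and predictions.** The *tag* of vertex $i$ at party $j$ is $[c]_j$ if $\ell_j(i)\in\mathcal N_j(c)$ for some $c$, and is $\bot$ otherwise. This is well defined, because all such $c$ are linked. The server's *prediction* of client $j$'s tag is $[c]_j$ if the server's own tag is $\{c\}$, and is $\bot$ if its own tag is $\bot$.

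**Sketches.** A vector of length $n$ over a fixed alphabet has a *sketch* of $O(k\log n)$ bits, from which it can be recovered efficiently given any vector within Hamming distance $k$. One can take $2k$ Reed–Solomon syndrome symbols. We use $k=\lceil n^{1-\lambda+2\eta}\rceil$.

**Algorithm 1.** The parties compute their types and tags, and run one of the following exchanges.

- *One round.* Each client sends a sketch of its tags. It also reports the vertices it tagged $\bot$, with their types. The server decodes the sketches using its predictions.
- *Two rounds.* The server sends each client a sketch of the predictions for that client. The client decodes it using its tags. It reports its type wherever the prediction is $\bot$ or differs from its tag.
- *Three rounds.* Each client sends a sketch of its tags. The server decodes them and announces the vertices at which some prediction is $\bot$ or wrong. All clients report their types at these vertices.

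Let $\tilde\ell_j(i)=\ell_j(i)$ if $j=0$ or this type was reported. Otherwise the server knows that client $j$ has some tag $[c]_j$ at $i$, and sets $\tilde\ell_j(i)=d_j^{\,c}$. The output is
$$
\hat\sigma_i\in\arg\min_a\ \sum_{j=0}^p\tilde\ell_j(i)_a.
$$

The second round lets the server's doubts trigger reports from the clients. The third lets one client's doubts trigger reports from the others.

**Why further rounds do not help.** The converse plants chosen evidence at a random vertex. The transcript is too short to react to evidence that occurs at many vertices. Following the links within a class, we show that it also cannot react when one party's evidence moves anywhere in that class. The product structure of protocols then lets all parties move at once, even though the resulting combination may be very rare. This is Lemma D.4, and it shows that the blurring in (2) is unavoidable.

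## 6 Discussion and Future Work

Our results determine exponents for fixed $K$ and $p$. They leave open the boundary case $r=E_t(\lambda)$ and the $n^{o(1)}$ factors in the cost. Two further directions seem natural.

- **Growing numbers of parties.** If the attributes are spread over $\log n$ holders, each may have exponent zero. Does the number of useful rounds then grow?
- **Unknown channels.** The types depend on the attribute laws. How much extra communication is needed to learn them?

# Appendices

## A Additional Related Work

**Community recovery.** Degree profiles and their large deviations underlie the threshold of Abbe and Sandon (2015). Asadi et al. (2026) found the centralized threshold for Bernoulli models with finite attribute alphabets, and showed that the condition of Dreveton et al. (2023) is not always necessary. We claim no novelty for the centralized criterion $J>1$. Basu et al. (2026) spend a budget of neighborhood queries on uncertain vertices, as our server does in the two-round protocol. Their lower bounds concern queries, whereas ours allow arbitrary messages.

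**Source coding.** Our problem is related to coding with decoder side information (Wyner and Ziv, 1976), the CEO problem (Berger et al., 1996), and interactive source coding (Kaspi, 1985; Ma and Ishwar, 2010). Those works treat a fixed memoryless source at constant rate. Here both rate and error vanish polynomially, and the rows of $A$ are dependent. Reconciling nearby strings by short messages is classical; see Orlitsky (1993).

**Information complexity.** Lemma D.3 conditions on the two sides of a random coordinate, in the manner of Barak et al. (2010). Inequality (7) is the Pythagorean property of Bar-Yossef et al. (2004). The last step of Lemma D.4 is a qualitative form of the multiparty argument of Jayram (2009), which Braverman et al. (2016) applied to statistical estimation. Restricting attention to $n/\operatorname{polylog}n$ vertices follows Abbe et al. (2016).

## B Proof of Lemma 4.1

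Fix an integer $M>2/\eta$. All coordinates of types will lie in $\{0,1/M,\dots,2,\infty\}$, so it suffices to prove the tail bounds at grid values of $u$.

**Attribute holders.** Let $q=\max_aq_a$, and on $\{q>0\}$ define
$$k_a(y)=\min\big\{\lfloor M\log_n(q(y)/q_a(y))\rfloor,\ 2M\big\}.$$
The vector $(k_a(y))_a$ splits the attribute space into a bounded number of cells. For a cell $\Omega$ of positive mass, write $\int_\Omega q=n^{-s}$. Since $\int q\le K$, we have $\lceil Ms\rceil\ge0$ for large $n$. Give the cell the type
$$\ell_a=(\lceil Ms\rceil+k_a+1)/M,$$
replacing values above 2 by $\infty$. This is the table mentioned in Theorem 1.

If $\ell_a<\infty$, then $k_a<2M$, so $n^{\ell_a}q_a\ge n^sq$ on $\Omega$. Hence either $\ell=(\infty,\dots,\infty)$, or the integral in (1) is at least 1 at $x=\ell$. For each of the finitely many grid vectors outside $\mathcal R_j$, that integral is eventually below 1. Thus $\ell\in\mathcal R_j$ for large $n$. Also,
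$$\mathcal S_a^j(\Omega)\le n^{-s-k_a/M}\le n^{-\min(\ell_a,2)+2/M}.$$
Summing over the cells with $\ell_a\ge u$ proves part 1.

**The graph holder: preliminary labels.** We use the leave-one-out scheme of Gao et al. (2017). Let $A^*$ be $\mathbb E[A\mid\sigma^*]$ with the diagonal filled in so that it is a block matrix of rank at most $K$. Let $\Delta$ be the least distance between its distinct rows.

With probability $1-o(1)$, the communities have sizes $(\rho_a+o(1))n$ and the following bounds hold:

- Bernoulli: $\Delta\asymp\log n/\sqrt n$ and $\|A-A^*\|=O(\sqrt{\log n})$ (Lei and Rinaldo, 2015, Theorem 5.2).
- Gaussian: $\Delta\asymp\sqrt{\log n}$ and $\|A-A^*\|=O(\sqrt n)$.

In both cases $\|A-A^*\|^2=O(\Delta^2n/\log n)$.

For each $i$, delete row and column $i$ to obtain $A_{-i}$, and take its best rank-$K$ approximation. On the event above, its squared Frobenius distance from $A^*_{-i}$ is at most $8K\|A-A^*\|^2$. Apply a constant-factor approximation algorithm for $K$-means to its rows (Kanungo et al., 2004). This gives a matrix with at most $K$ distinct rows, at squared Frobenius distance $O(\Delta^2n/\log n)$ from $A_{-i}^*$.

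All but $O(n/\log n)$ of these rows are within $\Delta/3$ of their true values. Such rows occur in every community and differ between communities. As there are at most $K$ distinct rows, they coincide within each community. We therefore obtain labelings $\tilde\sigma^{(i)}$, each a function of $A_{-i}$, which all have $O(n/\log n)$ errors up to renaming.

Rename each $\tilde\sigma^{(i)}$ to agree best with $\tilde\sigma^{(1)}$. The labeling in the lemma is $\tilde\sigma^{(1)}$, extended arbitrarily to vertex 1. Under its correct renaming, each $\tilde\sigma^{(i)}$ becomes its own best alignment with $\sigma^*$. That alignment is a function of $(A_{-i},\sigma^*)$.

**The graph holder: types.** Define $\hat w(i)$ by (4), with $\tilde\sigma^{(i)}$ in place of $\sigma^*$. For each fixed $\theta\in\mathbb R$,
$$\mathbb E[e^{\theta s_nA_{il}}\mid\sigma^*]=1+O_\theta(\log n/n).$$
Condition on a value of $(A_{-i},\sigma^*)$ for which the aligned labeling has $O(n/\log n)$ errors. Then $\rho_k\log n\,(\hat w(i)_k-w(i)_k)$ is a signed sum of $O(n/\log n)$ independent terms $s_nA_{il}$. Its moment generating function is therefore $O_\theta(1)$ for every $\theta$. A Chernoff bound and a union bound give an event $\mathcal G$ of probability $1-o(1)$, contained in the earlier event, on which $\max_i\|\hat w(i)-w(i)\|=o(1)$.

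Set $\ell_j(i)_a=\lceil MR_a(\hat w(i))\rceil/M$, replacing values above 2 by $\infty$. This vector lies in $\mathcal R_j$. The function $R_a$ is continuous with compact sublevel sets. Hence, on $\mathcal G$ and for large $n$, the inequality $\ell_j(i)_a\ge u$ implies $R_a(w(i))\ge u-2/M$.

Given $\sigma_i^*=a$, the profile $w(i)$ is a sum of i.i.d. vectors, and
$$\mathbb E\,n^{\sum_k\rho_k\theta_kw(i)_k}=n^{\sum_k\rho_k\psi_k(\theta_k)+o(1)}.$$
Here $\psi_k(\theta)=Q_{ak}(e^\theta-1)$ in the Bernoulli model and $\psi_k(\theta)=Q_{ak}\theta+\theta^2/2$ in the Gaussian model. The corresponding Legendre transform is $R_a$. The Gärtner–Ellis upper bound for closed sets gives
$$\mathbb P\big(R_a(w(i))\ge u-2/M\mid\sigma_i^*=a\big)\le n^{-u+2/M+o(1)},$$
which proves part 2. ∎

## C Proof of Theorem 1

We may assume $t\le3$. Put $E=\min(E_t(\lambda),2)>r$. Choose $\eta$ with $2\eta<\varepsilon$ and $(p+1)\eta<E-r$.

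**Naming the communities.** Run $K!$ copies of the protocol in parallel, one per renaming, and truncate every list of vertices to $k$ entries. In the last round, the server also collects two sets of guesses on $\lceil\log n\rceil$ public random vertices. One is the graph holder's labeling. The other is the maximum likelihood labeling of an attribute holder with $I_j>0$.

The latter errs at a vertex with probability at most $\sum_{a\ne b}\int\min(q_a,q_b)=o(1)$. So the correct renaming agrees with it on a $1-o(1)$ fraction of the sample, and every other renaming disagrees on a constant fraction. With probability $1-o(1)$, the server can thus select the correct copy. We analyze that copy.

**Cost.** Suppose $\lambda<I_0$. Call vertex $i$ *regular* if $\ell_j(i)_{\sigma_i^*}\le\lambda$ for all $j$. At a regular vertex, no tag is $\bot$ and all predictions are right. By Lemma 4.1 and Markov's inequality, there are at most $k$ irregular vertices with probability $1-o(1)$. In that case every sketch is decoded correctly and no list is truncated. The cost is always $O(k\log n)$, which is at most $n^{1-\lambda+\varepsilon}$ for large $n$.

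**Accuracy.** On this event, $\tilde\ell_j(i)\le\ell_j(i)$ coordinatewise, by the definition of the blurred vectors. We claim that the second smallest coordinate of $\sum_j\tilde\ell_j(i)$ is at least $E_t(\lambda)$.

- With one round, the sum lies in the set defining $E_1$.
- With two rounds, if the server's tag is $\bot$, all clients report and the sum lies in $\sum_j\mathcal R_j$. If its tag is $\{c\}$, then $\ell_0(i)\in\mathcal N_0(c)$, and each client either reports or contributes $d_j^{\,c}$.
- With three rounds, either all clients report, or the sum lies in $\mathcal N_0(c)+\sum_j\{d_j^{\,c}\}$ for some $c$.

If $\lambda\ge I_0$, the server skips Algorithm 1 and sets $\tilde\ell_j=0$ for all clients. The claim then holds by the definition of $I_0$.

Consequently, an error at a vertex with label $a$ implies $\sum_j\ell_j(i)_a\ge E$. Given $\sigma_i^*=a$, the attributes of $i$ are independent of each other and of $(A,\sigma^*)$. Multiplying the bounds of Lemma 4.1 and summing over the finitely many possible values gives
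$$
\mathbb P\Big(\mathcal G,\ \sum_j\ell_j(i)_a\ge E\ \Big|\ \sigma_i^*=a\Big)=O\big(n^{-E+(p+1)\eta}\big)=o(n^{-r}).
$$
By Markov's inequality, there are fewer than $n^{1-r}$ errors with probability $1-o(1)$. ∎

## D Proof of Theorem 2

Fix a protocol of cost at most $n^{1-\lambda-\varepsilon}$, and let $\Pi$ be the transcript of all its messages. Two sequences of laws are *close* if their total variation distance tends to zero.

### D.1 Planting Evidence at One Vertex

Let $m=\lfloor n/\log^2n\rfloor$ and $T=[m]$. With probability $1-o(1)$, the label frequencies outside $T$ are within $n^{-1/3}$ of $\rho$. It suffices to prove the theorem conditionally on an arbitrary sequence of such outside labels, which we now fix.

Write $\sigma=(\sigma_l^*)_{l\in T}$. For $l\in T$, let $U_l^j=y_l^j$ if $j$ is an attribute holder, and $U_l^j=(A_{lk})_{k\notin T}$ if $j$ is the graph holder. Let $\mu_a^j$ be the law of $U_l^j$ given $\sigma_l=a$, and put $\mu_a=(\mu_a^0,\dots,\mu_a^p)$. The tuples $\xi_l=(\sigma_l,U_l^0,\dots,U_l^p)$ are i.i.d.

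Let $W$ consist of all remaining entries of $A$, all attributes outside $T$, and all random coins. We use three facts.

- **(F1)** Given $\sigma$, the variable $W$ is independent of $(U^0,\dots,U^p)$. Changing one label changes its conditional law by $o(1)$ in total variation, uniformly. Indeed, at most $m$ independent entries are affected, each with relative entropy $O(\log n/n)$.
- **(F2)** For fixed $W$, the inputs $(U^0,\dots,U^p)$ that produce a given transcript form a product set. This holds because each message depends only on its sender's input and earlier messages.
- **(F3)** The entropy of $\Pi$ is at most $n^{1-\lambda-\varepsilon}$, and $\hat\sigma$ is a function of $(W,U^0,\Pi)$.

**Lemma D.1 (Witnesses).** *For every $x\in\mathcal R_j$, there are probability laws $\kappa=\kappa_n$ such that $\kappa\le n^{x_a+o(1)}\mu_a^j$ whenever $x_a<\infty$. We call $\kappa$ a witness of $x$.*

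*Proof.* There is nothing to prove if no coordinate is finite. For an attribute holder, normalize the integrand in (1).

For the graph holder, choose $w$ with $R_a(w)\le x_a$ for all $a$. Let $\kappa'$ be the law of the row with parameters $w_k$ in place of $Q_{ak}$. Under $\kappa'$, the variable $\log(d\kappa'/d\mu_a^j)$ has mean $(R_a(w)+o(1))\log n$ and variance $O(\log n)$. Condition $\kappa'$ on the event that none of these $K$ variables exceeds its mean by more than $\log^{2/3}n$. This event has probability $1-o(1)$. ∎

A *state* is a pair $\omega=(a,\kappa)$, where $a$ is a label and $\kappa=(\kappa^0,\dots,\kappa^p)$ is a tuple of laws. Define $\mathbb P_\omega$ as follows. Choose $i\in T$ uniformly, set $\sigma_i=a$, and draw the $U_i^j\sim\kappa^j$ independently. Draw the other $\xi_l$ as usual, draw $W$ given $\sigma$, and run the protocol. By (F1),
$$
\text{changing the label of a state changes the joint law of }(i,\sigma_{-i},W,U^0,\dots,U^p)\text{ by }o(1).\tag{5}
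$$

The state has *rarity at most $u$* if $\bigotimes_j\kappa^j\le n^{u+o(1)}\bigotimes_j\mu_a^j$. Let $\mathbb P$ be the original law, together with an independent uniform $i\in T$. For such a state,
$$
\frac{d\mathbb P_\omega}{d\mathbb P}=\phi(\xi_i),\qquad0\le\phi\le n^{u+o(1)},\qquad\mathbb E\phi=1.\tag{6}
$$

**Lemma D.2 (Confusion).** *Suppose that two states with different labels have rarity at most $u<r$, and give close laws to $Z=(i,W,U^0,\sigma_{>i},\Pi)$. Then the output is $r$-accurate with $\mathbb P$-probability $o(1)$.*

*Proof.* Let the states be $\omega,\omega'$, with labels $a,b$. Let $\mathcal E$ be the event that fewer than $n^{1-r}$ vertices $l\in T$ with $l>i$ are misclassified.

In any outcome, at most $2n^{1-r}$ misclassified vertices of $T$ are followed by fewer than $n^{1-r}$ others. Hence $\mathbb P(\mathcal E,\hat\sigma_i\ne\sigma_i)\le2n^{1-r}/m$. By (6),
$$\mathbb P_\omega(\mathcal E,\hat\sigma_i\ne a)=o(1),\qquad\mathbb P_{\omega'}(\mathcal E,\hat\sigma_i\ne b)=o(1).$$
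Both events are determined by $Z$, so the second also has probability $o(1)$ under $\mathbb P_\omega$. Their union is $\mathcal E$. An $r$-accurate output implies $\mathcal E$, and so has $\mathbb P_\omega$-probability $o(1)$.

Once $i$ is forgotten, the density of $\mathbb P_\omega$ with respect to $\mathbb P$ is $m^{-1}\sum_{l\in T}\phi(\xi_l)$. It has mean 1 and variance at most $n^{u+o(1)}/m=o(1)$. These two laws are therefore close, which proves the lemma. ∎

### D.2 What a Short Transcript Cannot Detect

Single out a party $j$. Write $U=U^j$, and let $V$ collect the $U^k$ with $k\ne j$. We write states as $(a,\alpha,\nu)$, where $\alpha$ is the law of $U_i$ and $\nu$ is the law of $V_i$. The usual laws under label $a$ are denoted $\alpha_a$ and $\nu_a$.

**Lemma D.3.** *Let $(a,\alpha,\nu)$ and $(a',\alpha',\nu')$ have rarity at most $\lambda+\varepsilon/2$. They give close laws to $(i,\Theta,\Pi)$ in each of the following cases:*

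1. *$a=a'$, $\nu=\nu'$, and $\Theta=(W,\sigma,V,U_{<i})$;*
2. *$\alpha=\alpha'$, and $\Theta=(W,U,\sigma_{>i},V_{>i})$.*

*Proof.* By the chain rule for mutual information under $\mathbb P$, the quantity $m\,\mathrm I(\Pi;\xi_i\mid i,\Theta)$ equals $\mathrm I(\Pi;U\mid W,\sigma,V)$ in case 1 and $\mathrm I(\Pi;\sigma,V\mid W,U)$ in case 2. By (F3), the nonnegative variable
$$D=\mathrm{KL}\big(\mathbb P_{\Pi\mid i,\Theta,\xi_i}\,\big\|\,\mathbb P_{\Pi\mid i,\Theta}\big)$$
has mean at most $n^{-\lambda-\varepsilon+o(1)}$. By (6), its mean under either state is $o(1)$.

The density in (6) depends only on $\xi_i$. So planting does not change the conditional law of $\Pi$ given $(i,\Theta,\xi_i)$. By Pinsker's inequality, under either state we may redraw $\Pi$ from the kernel $\mathbb P_{\Pi\mid i,\Theta}$ at a cost of $o(1)$ in total variation.

It remains to compare the two laws of $(i,\Theta)$. They are equal in case 1, and close in case 2 by (5). ∎

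Call a law *$c$-ordinary for party $j$* if it is at most $n^{\lambda+o(1)}\mu^j_{c'}$ for some $c'\in[c]_j$. Put $B=(i,W,\sigma_{-i})$.

**Lemma D.4 (Blurring).** *If $\kappa^j$ is $c$-ordinary for party $j$ for every $j$, then $(c,\kappa)$ and $(c,\mu_c)$ give close laws to $(B,\Pi)$. By (5), the same holds with any labels attached to the two states.*

*Proof.* In Steps 1–3 we change the law of a single party $j$. Let
$$H=(i,W,U_{<i},\sigma_{>i},V_{>i}),$$
and write $\omega\approx\omega'$ if two states give close laws to $(H,\Pi)$. In both cases of Lemma D.3, $H$ is a function of $(i,\Theta)$.

*Step 1: moving through the class.* Suppose that $a$ and $a'$ are linked. Let $\alpha$ be a witness of a vector in $\mathcal N_j(a)\cap\mathcal N_j(a')$. Cases 1, 2 and 1 of Lemma D.3 give
$$(a,\alpha_a,\nu_a)\approx(a,\alpha,\nu_a)\approx(a',\alpha,\nu_{a'})\approx(a',\alpha_{a'},\nu_{a'}).$$
Choose $c'\in[c]_j$ with $\kappa^j\le n^{\lambda+o(1)}\alpha_{c'}$. Follow a path of links from $c$ to $c'$, apply case 1 once more, and then use (5). This yields
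$$(c,\alpha_c,\nu_c)\approx(c',\kappa^j,\nu_{c'})\approx(c,\kappa^j,\nu_{c'}).$$

*Step 2: moving the other parties back.* Consider states $(c,\alpha,\nu)$. The law of $H$ does not depend on $(\alpha,\nu)$. Given $H$, the variables $U_{\ge i}$ and $(\sigma_{<i},V_{\le i})$ are independent. The law of the first depends on the state only through $\alpha$, and the law of the second only through $\nu$. By (F2), we can write
$$\mathbb P_{(c,\alpha,\nu)}(\Pi=\pi\mid H)=f_\alpha(H,\pi)\,h_\nu(H,\pi).$$
The arithmetic–geometric mean inequality gives
$$
\mathbb E\sum_\pi\sqrt{f_{\alpha_c}h_{\nu_c}\,f_{\kappa^j}h_{\nu_{c'}}}\ \le\ \frac12\,\mathbb E\sum_\pi h_{\nu_c}\sqrt{f_{\alpha_c}f_{\kappa^j}}+\frac12\,\mathbb E\sum_\pi h_{\nu_{c'}}\sqrt{f_{\alpha_c}f_{\kappa^j}}.\tag{7}
$$
Each expectation is the Hellinger affinity of two laws of $(H,\Pi)$. An affinity is at most 1, and it tends to 1 exactly when the laws are close. The left side tends to 1 by Step 1. Hence so does the first affinity on the right, and
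$$(c,\alpha_c,\nu_c)\approx(c,\kappa^j,\nu_c).$$

*Step 3: revealing the remaining labels.* By the same independence and (F2), the conditional law of $\sigma_{<i}$ given $(H,\Pi)$ does not depend on $\alpha$. The last two states therefore give close laws to $(H,\sigma_{<i},\Pi)$, and hence to $(B,\Pi)$.

*Step 4: moving all parties at once.* Under states with label $c$, the law of $B$ is fixed, and $U^0,\dots,U^p$ are independent given $B$. By (F2),
$$\mathbb P_{(c,\kappa)}(\Pi=\pi\mid B)=\prod_jF^j_{\kappa^j}(B,\pi).$$
Under $\mathbb P_{(c,\mu_c)}$, let $\Lambda_j=F^j_{\kappa^j}(B,\Pi)/F^j_{\mu_c^j}(B,\Pi)$. Step 3 gives $\mathbb E|\Lambda_j-1|\to0$ for each $j$. Thus $\prod_j\Lambda_j\to1$ in probability. The total variation distance in the lemma equals $1-\mathbb E\min(1,\prod_j\Lambda_j)$, which tends to zero. ∎

### D.3 Completing the Proof

**The case $\lambda\ge I_0$.** Here $r>I_0$. Choose $x\in\mathcal R_0$ and $a\ne b$ with $x_a,x_b<\min(r,\lambda+\varepsilon/2)$, and let $\alpha$ be a witness of $x$. Apply case 2 of Lemma D.3, with $j=0$, to $(a,\alpha,\nu_a)$ and $(b,\alpha,\nu_b)$. These states give close laws to $Z$, so Lemma D.2 applies.

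**The case $\lambda<I_0$.** Since $r>E_t(\lambda)$, there is a vector $x^0+\dots+x^p$ with two coordinates $a\ne b$ below $r$. It belongs either to $\sum_j\mathcal R_j$ or to one of the sums defining $E_t$ in (2). Call client $j$ *blurred* if its summand was chosen as a blurred vector $d_j^{\,c_j}$.

For $e\in\{a,b\}$, define a state $\omega_e=(e,\kappa_e)$ as follows.

- For the server and each unblurred client, $\kappa_a^j=\kappa_b^j$ is a witness of $x^j$.
- For a blurred client, choose a vector in $\bigcup_{c'\in[c_j]_j}\mathcal N_j(c')$ whose $e$th coordinate is within $\delta$ of the infimum. Let $\kappa_e^j$ be its witness. This law is $c_j$-ordinary.

For small $\delta>0$, both states have rarity at most some $u<r$. By Lemma D.2, it suffices to show that they give close laws to $(B,U^0,\Pi)$. By (5), we may give both states the same label for this comparison. If no client is blurred, the states then coincide. So assume that some client is blurred.

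*One round.* Given $B$, the input $U^0$ and the client messages $\Pi_1,\dots,\Pi_p$ are independent. The conditional law of $\Pi_j$ depends only on $\kappa_e^j$. The conditional laws of $U^0$ and of the unblurred messages are the same in both states.

For a blurred client $j$, apply Lemma D.4 to $\mu_{c_j}$ with its $j$th entry replaced by $\kappa_e^j$, for $e=a,b$. It shows that the two conditional laws of $\Pi_j$ have expected total variation distance $o(1)$. Summing over $j$ proves the claim.

*Two rounds.* Now all $c_j$ equal a single label $c$, and the server's law $\kappa^0$ is $c$-ordinary. Let $\Pi_0$ denote the server's messages. The law of $(B,\Pi_0,U^0)$ is the same in both states. Given $(B,\Pi_0)$, the input $U^0$ and the replies are independent, and the law of reply $\Pi_j$ depends only on $\kappa_e^j$.

For a blurred client $j$, apply Lemma D.4 to $\mu_c$ with entries $0$ and $j$ replaced by $\kappa^0$ and $\kappa_e^j$, for $e=a,b$. The two conditional laws of $\Pi_j$ then have distance $o(1)$ on average over this same law of $(B,\Pi_0)$. Summing over $j$ proves the claim.

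*Three or more rounds, or an unrestricted protocol.* Now every client is blurred with the same label $c$, and $x^0\in\mathcal N_0(c)$. Every law in both states is therefore $c$-ordinary. By Lemma D.4, the two laws of $(B,\Pi)$ are close. By (F2) and independence given $B$, the conditional law of $U^0$ given $(B,\Pi)$ depends only on the server's law, which is the same in both states. This proves the claim and the theorem. ∎

## E Verification of the Examples

By Theorems 1 and 2, if $E_t(\lambda)>1$ for $\lambda<\lambda^*$ and $E_t(\lambda)<1$ for $\lambda>\lambda^*$, then $\gamma_t=1-\lambda^*$.

A ROS client has blurred vectors $(0,f)$ and $(f,0)$, where
$$f=\begin{cases}(2\sqrt I-\sqrt\lambda)^2>I,&\lambda<I,\\0,&\lambda\ge I.\end{cases}$$
The same holds for GF with $\beta$ in place of $I$. Each Gaussian region lies in $\{x_1+x_2\ge2I_j\}$ and contains $(I_j,I_j)$. So $J=\sum_jI_j$ when all parties are Gaussian, and (3) follows from (2).

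**Proof of Corollary 3.1.** For BEC and GF we have $J=I+\beta$. For BSC,
$$J=\inf_{u\ge0}\max\{u,\ \beta+(2\sqrt I-\sqrt u)_+^2\},$$
which exceeds 1 exactly when $\beta+g(I)>1$.

For $\lambda\ge\beta$, all exponents equal $\beta<1$. For $\lambda<\beta$, formula (2) gives:

| Channel | $E_1$ | $E_2=E_3$ |
|---|---|---|
| BEC | $J\wedge(\beta+f)$ | $J$ |
| BSC | $J\wedge\max(\beta,f)$ | $J\wedge(\beta+f)$ |
| GF | $J\wedge\inf_{u\ge0}\max\{u,\ f+(2\sqrt\beta-\sqrt u)_+^2\}$ | $J\wedge\big(f+(2\sqrt\beta-\sqrt\lambda)^2\big)$ |

In the last row, $E_1-1$ has the sign of $f+g(\beta)-1$. Comparing each entry with 1 gives the stated values. ∎

**Proof of Proposition 3.2.** For $\lambda\ge1/3$, all exponents equal $1/3$. Let $\lambda<1/3$. The blurred vectors of the BEC client are $(0,\infty)$ and $(\infty,0)$, so $E_3=J$. Its least vector with two finite coordinates is $(0.64,0.64)$.

By symmetry, $J\le1$ would require a ROS vector $(u,v)$ with $u\le0.36$ and $v\le0.36-1/3<0.04$. This contradicts $\sqrt u+\sqrt v\ge0.8$. Hence $J>1$ and $\gamma_3=2/3$. Moreover,
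$$E_2=J\wedge\big(0.64+\tfrac13+f\big),\qquad E_1=J\wedge\big(0.64+\max(\tfrac13,f)\big).$$
Since $0.64+\frac13<1$, the first crosses 1 where $f$ drops to zero, at $\lambda=0.16$. The second crosses 1 where $f=0.36$, at $\lambda=0.04$. ∎

**Proof of Proposition 3.3.** The server's region is the upward closure of
$$(\infty,0,\infty),\qquad(0,\infty,0.9),\qquad(0.9,\infty,0).$$
For the client,
$$\min_w\max\{R_a(w),R_b(w)\}=\tfrac18\sum_k\rho_k(Q_{ak}-Q_{bk})^2.$$
This equals $0.3$ for the pairs $\{1,2\}$ and $\{2,3\}$, and $1.2$ for $\{1,3\}$.

If $\lambda\ge0.3$, the client has a single class and its blurred vector is zero. Hence $E_3=0.9<1$.

If $\lambda<0.3$, its classes are singletons. Only coordinates 1 and 3 can be finite together in $\mathcal R_0$, so $J\ge1.2$ and the term $c=2$ in (2) is infinite. The third coordinate of $d_1^{\,1}$ and the first coordinate of $d_1^{\,3}$ are at least $1.2$. Hence $E_3\ge1.2>1$, and $\gamma_\infty=0.7$. ∎
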